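\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title[Step sizes of strong convergence]{A Dichotomy for the Step Sizes of Strong Convergence in a Picard--Mann Extragradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karahan and \"Ozdemir proved that a Picard--Mann extragradient process converges weakly to a fixed point of a nonexpansive mapping $T$ which solves a variational inequality for an $\alpha$-inverse strongly monotone mapping $A$, provided that such a point exists. We study the set $\Lambda$ of constant step sizes in $(0,2\alpha)$ for which the convergence is strong from every start. If $A$ is angle-bounded, for instance a gradient, then $\Lambda$ is empty or the whole interval. If $A$ is linear, defined on the whole Hilbert space and not angle-bounded, then every $G_\delta$ subset of $(0,2\alpha)$ occurs as $\Lambda$ for some firmly nonexpansive $T$. In a separable space no other set occurs. In particular, there is a problem in $\ell^2$ for which strong convergence from every start holds exactly at the irrational step sizes. The same results hold for the process of Takahashi and Toyoda.
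\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. The mapping $T:C\to C$ is nonexpansive, that is, $1$-Lipschitzian, and $F(T)$ is its fixed point set. The mapping $A:C\to H$ is $\alpha$-inverse strongly monotone for some $\alpha>0$:
\[
\ip{Ax-Ay}{x-y}\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.
\]
Following Br\'ezis and Browder \cite{BB}, we call $A$ \emph{angle-bounded} if, for some $\sigma\ge0$,
\begin{equation}\label{ab}
\ip{Ax-Az}{y-x}\le\sigma\ip{Ay-Az}{y-z},\quad\forall x,y,z\in C.
\end{equation}

\begin{remark}\label{grad}
The gradient of a convex function satisfies \eqref{ab} with $\sigma=1$. To see this, add the subgradient inequalities along the cycle $x,y,z$.
\end{remark}

The variational inequality for $A$ on $C$ has the solution set
\[
\Omega=\{x\in C:\ip{Ax}{y-x}\ge0,\ \forall y\in C\}.
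\]
We always assume that $F=F(T)\cap\Omega$ is nonempty. In 2003, Takahashi and Toyoda \cite{TT} proved weak convergence to a point of $F$ for the process
\begin{equation}\label{TT}
x_{n+1}=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n,
\end{equation}
where $x_0\in C$, $\{\lambda_n\}\subset[a,b]\subset(0,2\alpha)$ and $\{\alpha_n\}\subset[c,d]\subset(0,1)$. In 2014, Karahan and \"Ozdemir \cite{KO} combined \eqref{TT} with the Picard--Mann process of Sahu \cite{Sahu} and Khan \cite{Khan}. Under the same conditions they obtained weak convergence to a point of $F$ for
\begin{equation}\label{KO}
\left\{
\begin{array}{l}
y_n=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n,\\
x_{n+1}=TP_C(I-\lambda_nA)y_n.
\end{array}
\right.
\end{equation}

Processes of this kind need not converge strongly. For $A=0$ and $\alpha_n=1/2$ in \eqref{TT}, this is the example of Genel and Lindenstrauss \cite{GL}. Baillon \cite{Bai}, G\"uler \cite{Gul} and Hundal \cite{Hun} gave examples for subgradient flows, the proximal point method and alternating projections. Bauschke and Tung \cite{BT} recently found a simpler family of examples of Hundal's type. On the positive side, averaged iterations of a linear nonexpansive mapping converge strongly, by results of Baillon, Bruck and Reich \cite{BBR} and of Bauschke and Gao \cite{BG}.

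The set $F$ does not involve the step size. One may therefore ask whether, for a given problem, a good choice of the step size can turn weak convergence into strong convergence. The closest results known to us are equivalence theorems. For step sizes in $\ell^2\setminus\ell^1$, proximal and forward--backward sequences converge strongly from all starting points exactly when an associated flow does, so the choice among such step sizes is immaterial; see Peypouquet and Sorin \cite{PS} and Contreras and Peypouquet \cite{CP}. These theorems do not cover \eqref{TT} or \eqref{KO}, where the steps do not vanish and $T$ is not scaled with them. We know of no earlier example in which strong convergence from all starting points holds for one admissible constant step size and fails for another.

To treat both processes together, we fix $\{t_n\}\subset[0,1]$ with $\sum t_n=\infty$ and consider
\begin{equation}\label{gen}
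u_{n+1}=(1-t_n)u_n+t_nTP_C(I-\mu_nA)u_n.
\end{equation}
Process \eqref{TT} is the case $t_n=1-\alpha_n$, $\mu_n=\lambda_n$. Process \eqref{KO} is the case $t_{2n}=1-\alpha_n$, $t_{2n+1}=1$, $\mu_{2n}=\mu_{2n+1}=\lambda_n$, with $x_n=u_{2n}$. We call $\{\mu_n\}$ \emph{good} if \eqref{gen} converges strongly to a point of $F$ \emph{from every start}, that is, for every initial index $m$ and every $u_m\in C$. Put
\[
\Lambda(T,A)=\{\lambda\in(0,2\alpha):\text{the constant sequence }\mu_n=\lambda\text{ is good}\}.
\]
When $\alpha_n$ is constant, this is simply the set of constant step sizes for which the process converges strongly for every $x_0$.

In this paper we determine all possible sets $\Lambda(T,A)$ for each linear $A$ on a separable space $C=H$. If $A$ is not angle-bounded, they are exactly the $G_\delta$ subsets of $(0,2\alpha)$, that is, the countable intersections of open subsets. If $A$ is angle-bounded, only the empty set and the whole interval are possible. The latter statement holds for nonlinear $A$ and arbitrary $C$ as well, and it extends to variable step sizes.

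\section{Preliminaries}

We first record two standard lemmas and then prove one lemma for each side of the dichotomy. We write $G_\lambda=P_C(I-\lambda A)$. Recall that $\ip{x-P_Cx}{y-P_Cx}\le0$ for $x\in H$ and $y\in C$.

\begin{lemma}\label{fejer}\cite{BC,TT}
For $0<\lambda\le2\alpha$, the mappings $I-\lambda A$ and $G_\lambda$ are nonexpansive, and $F(G_\lambda)=\Omega$. Hence, if $\{\mu_n\}\subset(0,2\alpha)$, each step of \eqref{gen} is a nonexpansive mapping which fixes every point of the closed convex set $F$. The numbers $\dist(u_n,F)$ are nonincreasing, and they tend to $0$ if and only if $\{u_n\}$ converges strongly to a point of $F$.
\end{lemma}

For a closed convex set $D$, the normal cone at $v\in D$ is $N_Dv=\{\nu:\ip{\nu}{y-v}\le0,\ \forall y\in D\}$. It is empty for $v\notin D$.

\begin{lemma}\label{res}\cite{BC}
Let $S$ be a bounded linear monotone operator on $H$, and let $D$ be a nonempty closed convex cone. Then $S+N_D$ is maximal monotone. Its resolvent $T=(I+S+N_D)^{-1}:H\to H$ is firmly nonexpansive and positively homogeneous, and $v=Tx$ if and only if $x-v-Sv\in N_Dv$.
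\end{lemma}

\begin{lemma}\label{onestep}
Let $A$ be angle-bounded and $[a,b]\subset(0,2\alpha)$. For $z\in\Omega$, put $\phi_\lambda(x)=\|x-z\|^2-\|G_\lambda x-z\|^2$. There is $M>0$, depending only on $\alpha,\sigma,a,b$, such that
\[
\|G_\lambda x-G_\mu y\|^2\le\|x-y\|^2+M|\lambda-\mu|\bigl(\phi_\lambda(x)+\phi_\mu(y)\bigr)
\]
for all $x,y\in C$ and $\lambda,\mu\in[a,b]$.
\end{lemma}

\begin{proof}
By symmetry, let $\lambda\ge\mu$. Put $x'=G_\lambda x$, $y'=G_\mu y$ and $\Delta=(x-x')-(y-y')$. Adding two projection inequalities gives $\ip{\Delta}{x'-y'}\ge\ip{\lambda Ax-\mu Ay}{x'-y'}$. Therefore
\begin{align*}
\|x-y\|^2-\|x'-y'\|^2&=\|\Delta\|^2+2\ip{\Delta}{x'-y'}\\
&\ge\|\Delta\|^2+2\mu\ip{Ax-Ay}{x-y-\Delta}\\
&\quad+2(\lambda-\mu)\ip{Ax}{x'-y'}.
\end{align*}
Since $\mu\le2\alpha$, the first two terms add up to at least $\|\Delta-\mu(Ax-Ay)\|^2$. Thus
\begin{equation}\label{o1}
\|x'-y'\|^2\le\|x-y\|^2+2(\lambda-\mu)\ip{Ax}{y'-x'}.
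\end{equation}
Let $q(x)=\ip{Ax-Az}{x-z}\ge\alpha\|Ax-Az\|^2$. By \eqref{ab} and $\ip{Az}{x'-z}\ge0$,
\begin{align}
\ip{Ax}{y'-x'}&=\ip{Az}{y'-x'}+\ip{Ax-Az}{y-x}+\ip{Ax-Az}{\Delta}\notag\\
&\le\ip{Az}{y'-z}+\sigma q(y)+\frac{q(x)}{2\alpha}+\|x-x'\|^2+\|y-y'\|^2.\label{o2}
\end{align}
Put $\theta=\sqrt{b/(2\alpha)}<1$. Then $2\lambda\|Ax-Az\|\|x-x'\|\le\theta(2\lambda q(x)+\|x-x'\|^2)$, and the projection inequality yields
\begin{align*}
\phi_\lambda(x)&\ge\|x-x'\|^2+2\lambda\ip{Ax}{x'-z}\\
&=\|x-x'\|^2+2\lambda q(x)-2\lambda\ip{Ax-Az}{x-x'}+2\lambda\ip{Az}{x'-z}\\
&\ge(1-\theta)\bigl(\|x-x'\|^2+2aq(x)\bigr)+2a\ip{Az}{x'-z}.
\end{align*}
All terms in the last line are nonnegative, and the same estimate holds for $\phi_\mu(y)$. So each term of \eqref{o2} is at most a constant times $\phi_\lambda(x)+\phi_\mu(y)$, and \eqref{o1} gives the result.
\end{proof}

Now let $A:H\to H$ be linear and $\frac12$-inverse strongly monotone. This means that $\|I-A\|\le1$, so the adjoint $A^*$ has the same property. Hence the seminorm $[x]=\ip{Ax}{x}^{1/2}$ satisfies
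\begin{equation}\label{semi}
\|Ax\|\le\sqrt2\,[x],\qquad\|A^*x\|\le\sqrt2\,[x].
\end{equation}
Condition \eqref{ab} reduces to $\ip{Ax}{y}\le[x]^2+\sigma[y]^2$. Replacing $x$ by its real multiples, we see that $A$ is angle-bounded if and only if there is $\beta\ge0$ such that, for all $x,y\in H$,
\begin{equation}\label{sector}
|\ip{Ax}{y}|\le\beta[x][y].
\end{equation}
We call two vectors $x,y$ \emph{separated} if $\ip{x}{y}=\ip{Ax}{y}=\ip{Ay}{x}=0$. Two sets are separated if each vector of one is separated from each vector of the other. The vectors separated from a finite-dimensional subspace form a closed subspace of finite codimension. We regard $\mathbb R\oplus\mathbb C^N$ as a real Euclidean space and define $\J(z,w)=(0,iw)$ on it.

The successive choices in the next proof follow a familiar pattern from the theory of the essential numerical range \cite{FSW}.

\begin{lemma}\label{comp}
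Let $A:H\to H$ be linear, $\frac12$-inverse strongly monotone and not angle-bounded. Let $Y$ be a closed subspace of finite codimension, $N\ge1$, and $\eta,\omega_0>0$. Then there are $\omega\in(0,\omega_0]$ and a linear isometry $V:\mathbb R\oplus\mathbb C^N\to Y$ such that
\[
\|V^*AV-\omega\J\|\le\eta\omega.
\]
\end{lemma}

\begin{proof}
We first show that \eqref{sector} fails, for every $\beta$, on every subspace of finite codimension. It suffices to show that if it holds on a subspace $Z$, then it holds with some constant on $Z+\mathbb Re$. Let $\rho=\inf_{y\in Z}[e-y]$. If $\rho=0$, then $Z$ is dense in $Z+\mathbb Re$ for the seminorm $[\cdot]$. By \eqref{semi}, $\ip{Ax}{y}$ is continuous for this seminorm in each variable separately. We can thus extend \eqref{sector} first in $x$ and then in $y$. If $\rho>0$ and $x=y+se$ with $y\in Z$, then $|s|\le[x]/\rho$ and $[y]\le(1+[e]/\rho)[x]$. For a second such vector $x'=y'+s'e$,
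\[
\ip{Ax}{x'}=\ip{Ay}{y'}+s'\ip{Ay}{e}+s\ip{e}{A^*x'}.
\]
By \eqref{sector} on $Z$ and \eqref{semi}, each term is bounded by a constant times $[x][x']$, as required.

Consequently, for every $\tau>0$, every subspace of finite codimension contains
\begin{enumerate}
\item[(a)] a unit vector $u$ with $[u]^2\le\tau$;
\item[(b)] vectors $x,y$ with $\ip{Ax}{y}=1$, $[x]^2=[y]^2\le\tau$ and $|\ip{Ay}{x}+1|\le2\tau$.
\end{enumerate}
Indeed, if (a) failed, \eqref{sector} would hold on the subspace with $\beta=\|A\|/\tau$. For (b), take $x,y$ with $\ip{Ax}{y}>[x][y]/\tau$. By \eqref{semi}, $[x]$ and $[y]$ are positive, so rescaling gives the first two properties. The third follows from the Cauchy--Schwarz inequality $|\ip{Ax}{y}+\ip{Ay}{x}|\le2[x][y]$.

Choose successively $N$ mutually separated pairs $\{x_j,y_j\}$ in $Y$ as in (b), with $\tau=\eta/6$. Define
\[
Q(z,w)=\sum_{j=1}^N\bigl((\operatorname{Re}w_j)x_j+(\operatorname{Im}w_j)y_j\bigr).
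\]
Then $Q^*AQ-\J$ is block diagonal, with blocks of norm at most $3\tau=\eta/2$. Fix $\omega\in(0,\omega_0]$ with $\omega\|Q\|^2\le1$. Next choose $2N+1$ unit vectors in $Y$ as in (a), with $\tau=\eta\omega/2$, separated from each other and from the range of $Q$. They define an isometry $W:\mathbb R\oplus\mathbb C^N\to Y$ with $\|W^*AW\|\le\eta\omega/2$. Put $\Gamma=(I-\omega Q^*Q)^{1/2}$ and $V=\sqrt\omega\,Q+W\Gamma$. The ranges of $Q$ and $W$ are separated, so
\[
V^*V=I,\qquad V^*AV=\omega Q^*AQ+\Gamma W^*AW\Gamma.
\]
Since $\|\Gamma\|\le1$, the lemma follows.
\end{proof}

\section{Main results}

In the following construction an orbit passes from one coordinate axis to the next at rapidly decreasing speeds. This idea goes back to Baillon \cite{Bai}; see also \cite{Gul,Hun}. To make the outcome depend on the step size, we attach to each axis a family of damped oscillators, which act like the vibration absorbers of mechanics. Their frequencies are shifted by $\lambda A$. The orbit is stopped when an oscillator coupled strongly enough to the axis is in resonance, and it passes when the coupling vanishes at the resonant frequency.

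\begin{theorem}\label{main}
Let $C=H$, and let $A:H\to H$ be linear, $\alpha$-inverse strongly monotone and not angle-bounded. Let $E$ be any $G_\delta$ subset of $(0,2\alpha)$. Then there are a bounded linear monotone operator $S$, a closed convex cone $D$ and a point $x^*\in H$ with the following properties. The mapping $T=(I+S+N_D)^{-1}$ has $F(T)=F=\{0\}$, and for every $\{t_n\}\subset[0,1]$ with $\sum t_n=\infty$, the process \eqref{gen} with $\mu_n=\lambda\in(0,2\alpha)$ satisfies:
\begin{enumerate}
\item[(i)] if $\lambda\in E$, then $\|u_n\|\to0$ from every start;
\item[(ii)] if $\lambda\notin E$ and $u_0=x^*$, then $\inf_n\|u_n\|>0$.
\end{enumerate}
In particular, $\Lambda(T,A)=E$.
\end{theorem}

\begin{proof}
Replacing $A$ by $2\alpha A$ and $\lambda$ by $\lambda/(2\alpha)$, we may assume that $2\alpha=1$. The proof has five steps. In the first four we fix a nonempty compact set $K\subset(0,1]$ and build, on a subspace of $H$, a process for which strong convergence fails exactly when $\lambda\in K$.

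\smallskip
\textbf{Step 1.} We construct the mapping. Let $p_k=2^{-k}$ for $k\ge1$. Repeated use of Lemma \ref{comp} gives mutually separated subspaces $X_k$, identified isometrically with $\mathbb R\oplus\mathbb C^{16^k}$, and numbers $\omega_k>0$ such that
\begin{equation}\label{blocks}
\omega_1\le\tfrac12,\qquad\omega_{k+1}\le\omega_kp_k^{12},\qquad\|A_k-\omega_k\J\|\le\omega_kp_k^{12},
\end{equation}
where $A_k=P_{X_k}A|_{X_k}$. In particular, $\omega_k\le p_k$. Let $X=\bigoplus_kX_k$ and $\hat A=P_XA|_X$. Then $\hat A=\bigoplus_kA_k$, and $\|I-\lambda\hat A\|\le1$ for $\lambda\in(0,1)$.

For $x\in X$, we write $z_k=z_k(x)\in\mathbb R$ and $w_k=w_k(x)=(w_{kj})_j\in\mathbb C^{16^k}$ for its coordinates in $X_k$. Let $e_k=(1,0)\in X_k$, so that $\J e_k=0$. Put
\begin{gather*}
\kappa_k=\omega_kp_k^4,\qquad\varepsilon_k=\omega_kp_k^{11},\qquad\delta_k=\omega_kp_k^{12},\\
\xi_{kj}=jp_k^4,\qquad g_{kj}=p_k^2\dist(\xi_{kj},K)\qquad(1\le j\le16^k=p_k^{-4}).
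\end{gather*}
Note that $\sum_jg_{kj}^2\le1$. Define $S:X\to X$ by
\begin{align*}
z_k(Sx)&=\delta_kz_k+\varepsilon_kz_{k+1}-\varepsilon_{k-1}z_{k-1}+\kappa_k\sum_jg_{kj}\operatorname{Re}w_{kj},\\
w_{kj}(Sx)&=(\kappa_k-i\omega_k\xi_{kj})w_{kj}-\kappa_kg_{kj}z_k,
\end{align*}
where the term $\varepsilon_0z_0$ is omitted. Then $\|S\|\le\omega_1+2\kappa_1+2\varepsilon_1\le1$. Let $\Pi_k$ be the orthogonal projection onto $X_1\oplus\dots\oplus X_k$. In the next two inner products the terms with $g_{lj}$ cancel and those with $\varepsilon_l$ telescope:
\begin{align}
\ip{Sx}{\Pi_kx}&=\sum_{l\le k}\bigl(\delta_lz_l^2+\kappa_l\|w_l\|^2\bigr)+\varepsilon_kz_kz_{k+1},\label{head}\\
\ip{Sx}{x-\Pi_kx}&=\sum_{l>k}\bigl(\delta_lz_l^2+\kappa_l\|w_l\|^2\bigr)-\varepsilon_kz_kz_{k+1}.\label{tail}
\end{align}
Adding them gives $\ip{Sx}{x}>0$ for $x\ne0$.

Let $D=\{x\in X:z_k(x)\ge0\text{ for all }k\}$. For $v\in D$, a vector $\nu\in X$ lies in $N_Dv$ if and only if
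\begin{equation}\label{normal}
w_k(\nu)=0,\qquad z_k(\nu)\le0,\qquad z_k(\nu)z_k(v)=0\qquad\text{for all }k.
\end{equation}
Define $T=(I+S+N_D)^{-1}$ on $X$. If $Tv=v$, then $-Sv\in N_Dv$, so $\ip{Sv}{v}=0$ and $v=0$. Thus $F(T)=\{0\}$.

In Steps 2--4 we fix $\lambda\in(0,1)$, put $U=T(I-\lambda\hat A)$, and study
\begin{equation}\label{model}
u_0\in X,\qquad v_n=Uu_n,\qquad u_{n+1}=(1-t_n)u_n+t_nv_n.
\end{equation}
We have $\|u_n\|\le R:=\|u_0\|$. By Lemma \ref{res},
\begin{equation}\label{impl}
v_n+Sv_n+\nu_n=(I-\lambda\hat A)u_n,\qquad v_n\in D,\quad\nu_n\in N_Dv_n.
\end{equation}
When $k$ is fixed, we write $p,\omega,\kappa,\varepsilon,\delta$ without the index $k$.

\smallskip
\textbf{Step 2.} We estimate $\Pi_ku_n$ and $u_n-\Pi_ku_n$ for a fixed $k$. Let $h_n=\|\Pi_ku_n\|$ and $h_n'=\|\Pi_kv_n\|$. Take the inner product of \eqref{impl} with $\Pi_kv_n$. The term with $\nu_n$ vanishes by \eqref{normal}, the projection $\Pi_k$ commutes with $\hat A$, and $z_k(v_n)z_{k+1}(v_n)\ge0$. Hence
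\[
(h_n')^2+\Sigma_n\le h_nh_n',
\]
where $\Sigma_n$ is the sum over $l\le k$ in \eqref{head} at $x=v_n$. This sum is at least $\delta(h_n')^2$ and at least $\kappa\|w_k(v_n)\|^2$. So it is also at least their geometric mean $\omega p^8h_n'\|w_k(v_n)\|$. It follows that
\[
h_n'\le\frac{h_n}{1+\delta}\le\Bigl(1-\frac\delta2\Bigr)h_n,\qquad h_n'\le h_n-\omega p^8\|w_k(v_n)\|.
\]
Both inequalities are trivial if $h_n'=0$. Since $h_{n+1}\le(1-t_n)h_n+t_nh_n'$ and $\sum t_n=\infty$, we obtain
\begin{equation}\label{sums}
h_n\to0,\qquad\delta\sum_nt_nh_n\le2R,\qquad\omega p^8\sum_nt_n\|w_k(v_n)\|\le R.
\end{equation}

Now take the inner product of \eqref{impl} with $v_n-\Pi_kv_n$. From \eqref{tail} and $z_{k+1}(v_n)\le\|v_n-\Pi_kv_n\|$ we get
\[
\|v_n-\Pi_kv_n\|\le\|u_n-\Pi_ku_n\|+\varepsilon z_k(v_n).
\]
Thus $\|u_n-\Pi_ku_n\|$ increases by at most $\varepsilon t_nz_k(v_n)$ in the $n$th step. As $h_n\to0$,
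\begin{equation}\label{flux}
\limsup_{n\to\infty}\|u_n\|\le\|u_0-\Pi_ku_0\|+\varepsilon\sum_nt_nz_k(v_n).
\end{equation}

\smallskip
\textbf{Step 3.} We show that $\|u_n\|\to0$ if $\lambda\notin K$. Let $\rho=\dist(\lambda,K)>0$, and let $k$ be so large that $p^4\le\rho/2$. Choose $j$ with $|\lambda-\xi_{kj}|\le p^4$. Then
\[
\kappa g_{kj}\ge\omega p^6\rho/2,\qquad|\kappa+i\omega(\lambda-\xi_{kj})|\le2\kappa.
\]
The coordinate $w_{kj}$ of \eqref{impl} can be written as
\begin{align*}
\kappa g_{kj}z_k(v_n)={}&(1-i\lambda\omega)\bigl(w_{kj}(v_n)-w_{kj}(u_n)\bigr)\\
&+\bigl(\kappa+i\omega(\lambda-\xi_{kj})\bigr)w_{kj}(v_n)+r_n.
\end{align*}
Here $r_n$ comes from $A_k-\omega\J$, so $|r_n|\le\delta h_n$ by \eqref{blocks}. Multiply by $t_n$ and sum over an initial segment of indices. The first term on the right telescopes, because $t_n(v_n-u_n)=u_{n+1}-u_n$. The terms on the left are nonnegative. By \eqref{sums},
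\[
\frac{\omega p^6\rho}{2}\sum_nt_nz_k(v_n)\le4R+\frac{2\kappa R}{\omega p^8}+2R\le\frac{3R}{p^4}.
\]
Since $\varepsilon=\omega p^{11}$, inequality \eqref{flux} becomes
\[
\limsup_{n\to\infty}\|u_n\|\le\|u_0-\Pi_ku_0\|+\frac{6Rp_k}{\rho}.
\]
The right side tends to $0$ as $k\to\infty$.

\smallskip
\textbf{Step 4.} We show that $\|u_n\|\ge1/2$ for all $n$ if $\lambda\in K$ and $u_0=e_7$. For $k\ge7$, define $\psi_k\in X_k$ by
\[
z_k(\psi_k)=0,\qquad w_{kj}(\psi_k)=\frac{p^4g_{kj}}{p^4+i(\lambda-\xi_{kj})},
\]
and put $f_k=e_k+\psi_k$. Since $\lambda\in K$, we have $g_{kj}\le p^2|\lambda-\xi_{kj}|$. Hence $|w_{kj}(\psi_k)|\le p^6$, and
\[
\sum_jg_{kj}\operatorname{Re}w_{kj}(\psi_k)=\|\psi_k\|^2\le p^8,\qquad1\le\|f_k\|\le2.
\]
By the choice of $\psi_k$, all $w$-coordinates of $Sf_k+\lambda\omega\J f_k$ vanish, and
\[
Sf_k+\lambda\omega\J f_k=\varepsilon_{k-1}e_{k-1}+(\delta+\kappa\|\psi_k\|^2)e_k-\varepsilon e_{k+1}.
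\]
Let $L=S+\lambda\hat A$. From \eqref{blocks}, $\kappa p^8=\delta$ and $\J e_{k+1}=0$, we get
\begin{gather*}
\|Lf_k-\varepsilon_{k-1}e_{k-1}+\varepsilon e_{k+1}\|\le4\delta,\\
\|Le_{k+1}-\varepsilon f_k\|\le\varepsilon p^4+2\delta_{k+1}+\varepsilon_{k+1}+\kappa_{k+1}\le\delta+\omega_{k+1}\le2\delta.
\end{gather*}
For $s\in[0,\pi/2]$, put
\[
\gamma(s)=(\cos s)f_k+(\sin s)e_{k+1},\qquad\nu(s)=-\varepsilon_{k-1}(\cos s)e_{k-1}.
\]
Then $\gamma(s)\in D$, and $\nu(s)\in N_D\gamma(s)$ by \eqref{normal}. Moreover $\|\gamma\|\ge1$, $\|\gamma'\|\le2$ and $\|\gamma''\|\le2$. The last two estimates for $L$ give
\begin{equation}\label{arc}
\|L\gamma(s)+\nu(s)+\varepsilon\gamma'(s)\|\le6\delta.
\end{equation}

Let $s\ge0$ and $\bar s=s+\varepsilon\le\pi/2$. By Lemma \ref{res}, $\gamma(\bar s)=T(\gamma(\bar s)+S\gamma(\bar s)+\nu(\bar s))$. The operator $\hat A$ has norm at most $2\omega$ on $X_k\oplus X_{k+1}$, and $\varepsilon^2\le\omega\varepsilon\le\delta$. So the nonexpansiveness of $T$, Taylor's formula and \eqref{arc} yield
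\begin{align*}
\|U\gamma(s)-\gamma(\bar s)\|&\le\|\gamma(s)-\lambda\hat A\gamma(s)-\gamma(\bar s)-S\gamma(\bar s)-\nu(\bar s)\|\\
&\le\|\gamma(s)-\gamma(\bar s)+\varepsilon\gamma'(\bar s)\|+6\delta+\|\hat A(\gamma(\bar s)-\gamma(s))\|\\
&\le\varepsilon^2+6\delta+4\omega\varepsilon\le11\delta.
\end{align*}
For $t\in[0,1]$, the point $(1-t)\gamma(s)+t\gamma(\bar s)$ is within $t(1-t)\varepsilon^2\le t\delta$ of $\gamma(s+t\varepsilon)$. Therefore
\begin{equation}\label{track}
\|(1-t)\gamma(s)+tU\gamma(s)-\gamma(s+t\varepsilon)\|\le12t\delta=12p\,t\varepsilon.
\end{equation}

Put $\beta_7=p_7$ and $\beta_{k+1}=\beta_k+20p_k$. Then $\beta_k\le41p_7<1/2$ for all $k\ge7$. We construct indices $0=n_7<n_8<\cdots$ with $\|u_{n_k}-f_k\|\le\beta_k$. This inequality holds for $k=7$. Given $n_k$, let $s_n=\varepsilon\sum_{l=n_k}^{n-1}t_l$ for $n\ge n_k$. Let $n_{k+1}$ be the first $n$ with $s_n>\pi/2-\varepsilon$. It exists because $\sum t_n=\infty$, and $s_{n_{k+1}}\le\pi/2$. Each mapping $(1-t_n)I+t_nU$ is nonexpansive, so \eqref{track} gives
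\begin{equation}\label{near}
\|u_n-\gamma(s_n)\|\le\beta_k+12ps_n\le\beta_k+19p\qquad(n_k\le n\le n_{k+1}).
\end{equation}
Also $\|\gamma(s_{n_{k+1}})-f_{k+1}\|\le2\varepsilon+p_{k+1}^4\le p$. Hence $\|u_{n_{k+1}}-f_{k+1}\|\le\beta_{k+1}$, which completes the induction. Every $n$ is covered by \eqref{near} for some $k$, and then $\|u_n\|\ge1-\beta_{k+1}\ge1/2$.

\smallskip
\textbf{Step 5.} We pass to the set $E$. Since $E$ is a $G_\delta$ set and $1\notin E$, we can write $(0,1]\setminus E=\bigcup_{l\ge1}K_l$ with nonempty compact sets $K_l$. Enumerate the pairs $(l,k)$ so that $(l,k)$ precedes $(l,k+1)$, and apply Lemma \ref{comp} in this order. We obtain mutually separated subspaces $X_k^l$ such that \eqref{blocks} holds for each $l$. Let $X^l,S^l,D^l,T^l,e_7^l$ be the objects of Step 1 for $K=K_l$.

Put $H_0=\bigoplus_lX^l$ and $D=\{x\in H_0:P_{X^l}x\in D^l\text{ for all }l\}$. Let $S$ be $\bigoplus_lS^l$ on $H_0$ and zero on $H_0^\perp$. The characterization in Lemma \ref{res} shows that the resolvent of $S+N_D$ in $H$ is
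\[
Tx=\sum_lT^lP_{X^l}x.
\]
Hence $F(T)=F=\{0\}$. The spaces $X^l$ are mutually separated. So an orbit of \eqref{gen} which starts in $H_0$ stays there, and its component in $X^l$ follows \eqref{model} with $K=K_l$.

Let $x^*=\sum_l2^{-l}e_7^l$. If $\lambda\notin E$, then $\lambda\in K_l$ for some $l$. Step 4 and positive homogeneity give $\|u_n\|\ge2^{-l-1}$ for the orbit of $x^*$. This proves (ii).

Now let $\lambda\in E$. Step 3 applies to every tail of $\{t_n\}$. For an orbit starting in $H_0$ at any index, the norm of each component is therefore nonincreasing and tends to $0$. By dominated convergence, the orbit tends to $0$. Finally, consider an arbitrary orbit $\{u_n\}$ in $H$. Since $T$ takes values in $H_0$, the component of $u_n$ in $H_0^\perp$ is multiplied by $1-t_n$ in the $n$th step, so it tends to $0$. Comparison with the orbit that starts from $P_{H_0}u_m$ at index $m$ gives $\limsup_n\|u_n\|\le\|u_m-P_{H_0}u_m\|$. Letting $m\to\infty$ proves (i).
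\end{proof}

\begin{remark}
If $E\ne(0,2\alpha)$, the mapping $T$ in Theorem \ref{main} cannot be linear. Indeed, let $U=T(I-\lambda A)$ be linear and $\{\alpha_n\}\subset[c,d]\subset(0,1)$. Then the iterates $\tilde x_n$ of \eqref{TT} converge strongly to a fixed point of $U$ by \cite[Theorem 1.3]{BG}. So do the iterates of \eqref{KO}, which equal $U^n\tilde x_n$.
\end{remark}

For angle-bounded mappings the step sizes have no influence on strong convergence. The idea of restarting one process from a late iterate of another is taken from the theory of asymptotic equivalence; see \cite{PS}.

\begin{theorem}\label{rigid}
Let $C\subset H$ be nonempty, closed and convex. Let $A:C\to H$ be $\alpha$-inverse strongly monotone and angle-bounded, and let $T:C\to C$ be nonexpansive with $F\ne\emptyset$. Fix $\{t_n\}$ in \eqref{gen} and an interval $[a,b]\subset(0,2\alpha)$. If one sequence of step sizes in $[a,b]$ is good, then all are. In particular, $\Lambda(T,A)$ is either $\emptyset$ or $(0,2\alpha)$.
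\end{theorem}

\begin{proof}
Let $M$ be as in Lemma \ref{onestep}. Suppose that $\{\mu_n\},\{\mu_n'\}\subset[a,b]$, that $\{\mu_n'\}$ is good, and that $\sup_n|\mu_n-\mu_n'|\le1/(8M)$. It is enough to show that $\{\mu_n\}$ is good. Indeed, the segment between any two sequences in $[a,b]$ can be divided into finitely many pieces of at most this length.

Let $\{u_n\}$ be an orbit for $\{\mu_n\}$, and let $m$ be any of its indices. Let $\{v_n\}_{n\ge m}$ be the orbit for $\{\mu_n'\}$ with $v_m=u_m$, and take $z=P_Fu_m$. Since $\|\cdot\|^2$ is convex and $T$ is nonexpansive,
\[
\|u_{n+1}-z\|^2\le\|u_n-z\|^2-t_n\phi_{\mu_n}(u_n).
\]
Thus $\sum_{n\ge m}t_n\phi_{\mu_n}(u_n)\le\dist(u_m,F)^2$. The same bound holds for $\sum_{n\ge m}t_n\phi_{\mu_n'}(v_n)$. In the same way, Lemma \ref{onestep} gives
\[
\|u_{n+1}-v_{n+1}\|^2\le\|u_n-v_n\|^2+\frac{t_n}{8}\bigl(\phi_{\mu_n}(u_n)+\phi_{\mu_n'}(v_n)\bigr).
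\]
Summing, we get $\|u_n-v_n\|\le\frac12\dist(u_m,F)$ for all $n\ge m$. Since $\dist(v_n,F)\to0$, the limit $\rho=\lim_n\dist(u_n,F)$ satisfies $\rho\le\frac12\dist(u_m,F)$. Letting $m\to\infty$ gives $\rho\le\rho/2$. Hence $\rho=0$, and Lemma \ref{fejer} completes the proof.
\end{proof}

\begin{corollary}\label{dich}
Let $C=H$ be separable, let $A:H\to H$ be linear and $\alpha$-inverse strongly monotone, and fix $\{t_n\}\subset[0,1]$ with $\sum t_n=\infty$. Let $T$ range over all nonexpansive mappings of $H$ with $F\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $A$ is angle-bounded, each set $\Lambda(T,A)$ is $\emptyset$ or $(0,2\alpha)$.
\item[(ii)] Otherwise, the sets $\Lambda(T,A)$ are exactly the $G_\delta$ subsets of $(0,2\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{main} and \ref{rigid}, it remains to show that $\Lambda(T,A)$ is always a $G_\delta$ set. Let $\rho(\lambda,m,x)=\inf_{n\ge m}\dist(u_n,F)$ for the orbit with $\mu_n=\lambda$ and $u_m=x$. As an infimum of continuous functions, $\rho$ is upper semicontinuous in $\lambda$. By Lemma \ref{fejer}, it is $1$-Lipschitzian in $x$, and it vanishes exactly when the orbit converges strongly to a point of $F$. So, for a countable dense set $Z\subset H$,
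\[
\Lambda(T,A)=\bigcap_{m\ge0}\ \bigcap_{x\in Z}\ \bigcap_{j\ge1}\{\lambda\in(0,2\alpha):\rho(\lambda,m,x)<1/j\},
\]
and each set on the right is open.
\end{proof}

\section{Applications}

Karahan and \"Ozdemir \cite{KO} applied their theorem to resolvents and to strictly pseudocontractive mappings. Theorem \ref{main} shows how far the conclusion can be improved in both settings. Below, $\{\alpha_n\}$ is any sequence contained in a compact subinterval of $(0,1)$, and $J_r^B=(I+rB)^{-1}$.

\begin{theorem}
Let $A:H\to H$ be linear, $\alpha$-inverse strongly monotone and not angle-bounded. Let $r>0$, and let $E\subset(0,2\alpha)$ be a $G_\delta$ set. There is a maximal monotone $B$, independent of $\{\alpha_n\}$, such that $A^{-1}0\cap B^{-1}0=\{0\}$ and, for $\lambda\in(0,2\alpha)$, the process
\[
\left\{
\begin{array}{l}
y_n=\alpha_nx_n+(1-\alpha_n)J_r^B(x_n-\lambda Ax_n),\\
x_{n+1}=J_r^B(y_n-\lambda Ay_n)
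\end{array}
\right.
\]
converges strongly for every $x_0\in H$ if and only if $\lambda\in E$.
\end{theorem}

\begin{proof}
Take $B=r^{-1}S+N_D$ with $S$ and $D$ from Theorem \ref{main}. Then $J_r^B=T$. By \cite{KO}, the sequence $\{x_n\}$ converges weakly to $0$, so it converges strongly exactly when $\|x_n\|\to0$.
\end{proof}

The right shift $V(s_1,s_2,\dots)=(0,s_1,s_2,\dots)$ on $\ell^2$ is nonexpansive, that is, $0$-strictly pseudocontractive. It already produces every $G_\delta$ set.

\begin{theorem}\label{shift}
Let $V$ be the right shift on $\ell^2$, and let $E\subset(0,1)$ be a $G_\delta$ set. There is a firmly nonexpansive $T:\ell^2\to\ell^2$, independent of $\{\alpha_n\}$, such that $F(T)=F(V)=\{0\}$ and, for $\lambda\in(0,1)$, the process
\[
\left\{
\begin{array}{l}
y_n=\alpha_nx_n+(1-\alpha_n)T((1-\lambda)x_n+\lambda Vx_n),\\
x_{n+1}=T((1-\lambda)y_n+\lambda Vy_n)
\end{array}
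\right.
\]
converges strongly for every $x_0\in\ell^2$ if and only if $\lambda\in E$.
\end{theorem}

\begin{proof}
Let $A=I-V$. Since $V$ is an isometry, $\ip{Ax}{x}=\frac12\|Ax\|^2$. If $A$ were angle-bounded, \eqref{sector} would give $|\ip{Ax}{y}|\le\frac\beta2\|Ax\|\|Ay\|$. The range of $A$ is dense, because $V^*$ has no nonzero fixed point. So we would have $\|y\|\le\frac\beta2\|Ay\|$ for all $y$. However, the vector $y$ with $n$ ones followed by zeros has $\|y\|=\sqrt n$ and $\|Ay\|=\sqrt2$. Hence Theorem \ref{main} applies with $\alpha=1/2$. As before, the only possible strong limit is $0$.
\end{proof}

\begin{remark}
In Theorem \ref{shift}, $E$ may be a single point, a Cantor set, or the set of irrational numbers in $(0,1)$. It may also be the set of Liouville numbers in $(0,1)$. Then strong convergence from every start holds for a generic step size in the sense of Baire, but fails for almost every step size. The rational numbers in $(0,1)$ do not form a $G_\delta$ set, so by Corollary \ref{dich} they are never equal to $\Lambda(T,I-V)$.
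\end{remark}

For convex minimization the situation is the opposite.

\begin{theorem}
Let $f:H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitzian gradient. Let $T:C\to C$ be nonexpansive, and suppose that some fixed point of $T$ minimizes $f$ on $C$. Consider \eqref{KO} with $A=\nabla f$ and a constant weight $\alpha_n\in(0,1)$. If it converges strongly for every $x_0\in C$ with one constant step size in $(0,2/L)$, then it does so with every sequence $\{\lambda_n\}\subset[a,b]\subset(0,2/L)$.
\end{theorem}

\begin{proof}
By the Baillon--Haddad theorem \cite{BH}, $\nabla f$ is $\frac1L$-inverse strongly monotone. It is angle-bounded by Remark \ref{grad}, and $\Omega$ is the set of minimizers of $f$ on $C$. Since the weight is constant, the given constant step size is good. Enlarge $[a,b]$ so that it contains this step size, and apply Theorem \ref{rigid}.
\end{proof}

\end{document}
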